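\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}

\title{Optimal on-line learning from a moving teacher:\\
the exact learning curve and a finite delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miyoshi and Okada showed that a linear student trained on the outputs of a moving teacher can generalize better than that teacher. We determine the best that any student can do in their model. In the thermodynamic limit, the smallest attainable generalization error is given at every time by the unique admissible solution of a boundary value problem for two $2\times2$ order parameters. At late times this curve is that of an optimal student of the true teacher, delayed by an explicit constant. The noise of the moving teacher therefore does not affect the leading term, and the result holds even when the moving teacher diverges. For every dimension and every sequence of inputs in the unit ball, the Fisher information lost through the moving teacher is bounded uniformly in time, and the best constant is found. A gradient student with a decreasing learning rate attains the optimal leading term, provided that the moving teacher is stable and the student keeps its own noise out of its update.
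\end{abstract}

\section{Introduction}

In on-line learning, a machine adjusts its weights after each example and then discards the example \cite{Saad}. If the examples are noisy and the learning rate is constant, the weights never settle. They keep fluctuating around the rule that generated the data. Such a machine can supply examples to a second machine. The rule is then called the true teacher, the first machine the moving teacher, and the second machine the student.

Miyoshi and Okada \cite{MO} solved this model for noisy linear perceptrons and a gradient student with a constant learning rate. They proved that the student can overtake the moving teacher. They also found that the student's steady state tends to the true teacher as its learning rate tends to zero. Urakami, Miyoshi and Okada \cite{UMO} and Hirama and Hukushima \cite{HH} treated nonlinear perceptrons, for which the gain in generalization error is transient. All of these studies analyze prescribed learning rules. They give no limit on the performance of other students.

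Related questions have been studied in other fields. Jog and Loh \cite{JL} and Ling and Scarlett \cite{LS} obtained learning rates for one bit or one real number relayed by a teacher who is still learning it. Inverse filtering reconstructs the beliefs of a Bayesian filter from its noisy actions \cite{KR}. The theory of weak-to-strong generalization \cite{Burns} gives precise errors for high-dimensional students \cite{WCMM,WZZF}, but in those analyses the teacher is fixed while it labels the student's inputs. To our knowledge, the optimal error in the model of \cite{MO} has not been determined.

This paper optimizes over all students in that model. Let $N$ be the dimension, let $tN$ be the number of examples, and let $\sigma_A^2$ be the noise variance of the true teacher. We obtain the smallest attainable mean squared weight error $e_*(t)$ for every $t$ (Theorem~\ref{th:curve}). This turns the statement that a student can overtake the moving teacher into an exact criterion. We then prove that
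\[
e_*(t)=\frac{\sigma_A^2}{t-\tau-1+\sigma_A^2}+O(t^{-3})
\]
with an explicit constant $\tau$ (Theorem~\ref{th:delay}). An optimal student of the true teacher obeys the same formula with $\tau=0$. Thus the whole cost of learning through the moving teacher is asymptotically $\tau N$ examples. Theorem~\ref{th:info} gives a sharp counterpart for finite $N$ and arbitrary inputs of norm at most one, and Theorem~\ref{th:grad} shows that a simple student reaches the leading term.

Several ideas are taken from earlier work. The telescoping of error-driven updates underlies herding \cite{CW} and gradient equilibrium \cite{AJT}. Completing squares along a trajectory is standard in linear-quadratic control and in the energy analysis of adaptive filters \cite{HSK}. Our treatment of the free energy follows the Hamilton--Jacobi approach to mean-field inference \cite{Mourrat}, and random Riccati recursions were studied through resolvents in \cite{VH}.

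\section{Model}

We use the model of \cite{MO}. The true teacher $A$, the initial moving teacher $B^0$ and the initial student $J^0$ are drawn from $\mathcal N(0,I_N)$. The inputs $x^0,x^1,\ldots$ are drawn from $\mathcal N(0,I_N/N)$ unless stated otherwise. At step $m$, the two teachers output
\begin{equation}
y^m=A\cdot x^m+n_A^m,\qquad z^m=B^m\cdot x^m+n_B^m,
\end{equation}
and the student outputs $J^m\cdot x^m+n_J^m$. The noises are centered Gaussian variables with variances $\sigma_A^2$, $\sigma_B^2$ and $\sigma_J^2$. All these draws are independent. The moving teacher follows the gradient rule
\begin{equation}
B^{m+1}=B^m+\eta_B(y^m-z^m)x^m .\label{eq:B}
\end{equation}
We assume that $\eta_B,\sigma_A,\sigma_B>0$. The stability condition $\eta_B<2$ is assumed only where it is stated.

The student of \cite{MO}, which we call the gradient student, follows
\begin{equation}
J^{m+1}=J^m+\eta_J\,(z^m-J^m\cdot x^m-n_J^m)\,x^m .\label{eq:J}
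\end{equation}
As in \cite{MO}, the same output $z^m$ appears in Eqs.~\eqref{eq:B} and \eqref{eq:J}.

In this paper, a \emph{student} is any measurable rule that computes $J^m$ from the pairs $(x^k,z^k)_{k<m}$ and independent randomness. It may know $\eta_B$, $\sigma_A$ and $\sigma_B$, but it never sees $y^k$ or $B^k$. For comparison, a \emph{direct student} sees the pairs $(x^k,y^k)_{k<m}$. The thermodynamic limit is $N\to\infty$ with $m=\lfloor tN\rfloor$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the order of symmetric matrices.

\section{Theory}

\subsection{Generalization error}

The generalization error is half the mean squared difference from the true teacher's output on a new input. With $e_J=\E\|J-A\|^2/N$ and $e_B=\E\|B-A\|^2/N$, the errors of the student and the moving teacher are
\begin{equation}
\epsilon_{Jg}=\tfrac12(e_J+\sigma_A^2+\sigma_J^2),\qquad
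\epsilon_{Bg}=\tfrac12(e_B+\sigma_A^2+\sigma_B^2).\label{eq:eg}
\end{equation}
The optimal student is therefore the posterior mean of $A$.

To find the posterior, we remove from the moving teacher the part that the student knows. Put
\[
\lambda=\eta_B^2\sigma_A^2,\qquad \beta=\sigma_B^2/\lambda,\qquad a=A/\sigma_A,\qquad Y^m=y^m/\sigma_A,
\]
\[
h^m=\frac{B^m+\eta_B\sum_{k<m}z^kx^k}{\eta_B\sigma_A},\qquad
o^m=\frac{z^m+\eta_B\,x^m\cdot\sum_{k<m}z^kx^k}{\eta_B\sigma_A}.
\]
Given the inputs, the map from $(z^k)_{k<m}$ to $(o^k)_{k<m}$ is triangular and invertible. Equation~\eqref{eq:B} becomes
\begin{equation}
h^{m+1}=h^m+Y^mx^m,\quad Y^m=a\cdot x^m+\nu^m,\quad o^m=h^m\cdot x^m+\sqrt\beta\,\omega^m,\label{eq:hebb}
\end{equation}
where $\nu^m$ and $\omega^m$ are independent standard Gaussian variables, $a\sim\mathcal N(0,I/\sigma_A^2)$ and $h^0\sim\mathcal N(0,I/\lambda)$. That is, the moving teacher carries the same information as a Hebbian teacher. Equation~\eqref{eq:hebb} is a linear Gaussian system with state $(a,h^m)$. Hence the Kalman filter \cite{Kalman} computes the optimal student on-line, with $O(N^2)$ operations per example.

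The posterior covariance depends only on the inputs, so we may evaluate it at $o^k=0$. Integrating variables out of a Gaussian density amounts to minimizing its quadratic form over them. The posterior precision of $a$ is thus $\sigma_A^2I+F_m$, where
\begin{equation}
a^{\top}F_ma=\min_{h^0,Y}\Big\{\lambda\|h^0\|^2+\sum_{k<m}\big[(Y^k-a\cdot x^k)^2+(u^k)^2/\beta\big]\Big\}.\label{eq:F}
\end{equation}
Here $u^k=h^k\cdot x^k$ and $h^{k+1}=h^k+Y^kx^k$. The matrix $F_m/\sigma_A^2$ is the Fisher information about $A$. Given the inputs, the minimum of $e_J$ over all students is
\begin{equation}
e_{N,m}=\frac{\sigma_A^2}{N}\tr(\sigma_A^2I+F_m)^{-1}\in[0,1].\label{eq:eN}
\end{equation}
For a direct student, $F_m$ is replaced by $W_m=\sum_{k<m}x^k(x^k)^{\top}$.

We use the following facts on random matrices \cite{BS}. In the thermodynamic limit, $\|W_m\|\to(1+\sqrt t)^2$ in probability. If $t>1$, the smallest eigenvalue of $W_m$ tends to $(\sqrt t-1)^2$, and for $r>-(\sqrt t-1)^2$,
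\begin{equation}
\frac1N\tr(W_m+rI)^{-1}\to\varphi_t(r)=\frac{2}{t-1+r+\sqrt{(t-1+r)^2+4r}}\label{eq:MP}
\end{equation}
in probability. The same limits hold for inputs uniform on the unit sphere, because the norms of the Gaussian inputs tend to one uniformly in $k<m$. In particular, the optimal direct student has the error $e_{\rm dir}(t)=\sigma_A^2\varphi_t(\sigma_A^2)$.

\subsection{Information lost through the moving teacher}

Let $\Delta_m=W_m-F_m$. We define the constants
\begin{equation}
g=\frac{2}{1+\sqrt{1+4\beta}},\qquad \rho=\frac{g}{1-g},\qquad \theta=\min\{g,\lambda/2\},
\end{equation}
\begin{equation}
\tau=\frac1g+\frac1{\lambda+\rho},\qquad \bar\tau=\frac1\theta+\frac1{\lambda-\theta}.\label{eq:tau}
\end{equation}
They satisfy $\beta g^2=1-g$, $1/\beta=g\rho$, $(1+\rho)g=\rho$ and $1<\tau\le\bar\tau$.

\begin{theorem}\label{th:info}
Let $N$ and $m$ be arbitrary, and let the inputs be fixed.

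(a) If $\|x^k\|\le1$ for all $k$, then $0\preceq\Delta_m\preceq\bar\tau I$. For each $N\ge2$, no smaller constant is valid for all $m$ and all such inputs.

(b) If $\|x^k\|=1$ for all $k$, then $\|\Delta_m-\tau I\|_F\le c\|U_m\|_F$, where $c$ depends only on $\lambda$ and $\beta$, and
\[
U_m=\big(I-gx^{m-1}(x^{m-1})^{\top}\big)\cdots\big(I-gx^0(x^0)^{\top}\big).
\]
\end{theorem}

\begin{proof}
We expand the square in Eq.~\eqref{eq:F} and use $\sum_{k<m}Y^kx^k=h^m-h^0$. With $T=\sum_{k<m}[(Y^k)^2+(u^k)^2/\beta]$, this gives
\begin{equation}
a^{\top}\Delta_ma=\max_{h^0,Y}\big\{2a\cdot(h^m-h^0)-\lambda\|h^0\|^2-T\big\}.\label{eq:D}
\end{equation}

(a) The choice $h^0=0$, $Y=0$ shows that $\Delta_m\succeq0$. Since $\beta\theta^2\le1-\theta$, all real $u$ and $Y$ satisfy
\begin{equation}
Y^2+u^2/\beta\ge\theta(2uY+Y^2).\label{eq:sq}
\end{equation}
Also $\|h^{k+1}\|^2-\|h^k\|^2\le2u^kY^k+(Y^k)^2$. Summing over $k$ gives $T\ge\theta(\|h^m\|^2-\|h^0\|^2)$. The expression in Eq.~\eqref{eq:D} is therefore at most
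\begin{equation}
\big(2a\cdot h^m-\theta\|h^m\|^2\big)+\big(-2a\cdot h^0-(\lambda-\theta)\|h^0\|^2\big)\le\bar\tau\|a\|^2.\label{eq:up}
\end{equation}

For sharpness, fix a unit vector $a$. We choose unit inputs and a path from $h^0=-a/(\lambda-\theta)$ to $h^m=a/\theta$, for which Eq.~\eqref{eq:up} is an equality. If $\theta=\lambda/2$, the two endpoints have the same norm. Otherwise $\theta=g$, and the norm must grow. A step with $Y=\rho u$ then gives equality in Eq.~\eqref{eq:sq}. According to the angle between $x$ and $h$, it multiplies $\|h\|^2$ by any chosen factor in $[1,(1+\rho)^2]$. Finitely many such steps reach the norm $1/\theta$.

In both cases, we finish by moving to $a/\theta$ along $n$ equal chords of a great circle. On each chord $|u|=|Y|/2=O(1/n)$. Hence $T=\theta(\|h^m\|^2-\|h^0\|^2)+O(1/n)$, and $a^{\top}\Delta_ma\ge\bar\tau-O(1/n)$.

(b) Put $\xi^k=Y^k+gu^k$ and $\mu=\lambda+\rho$. The identity
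\[
Y^2+u^2/\beta=(1+\rho)(Y+gu)^2-\rho(2uY+Y^2)
\]
turns the expression in Eq.~\eqref{eq:D} into
\begin{equation}
\frac{\|a\|^2}{\mu}+2a\cdot h^m+\rho\|h^m\|^2-\Big\{\mu\|h^0+a/\mu\|^2+(1+\rho)\|\xi\|^2\Big\}.\label{eq:obj}
\end{equation}
We take $(h^0,\xi)$ as the free variables. Write $U=U_m$. Since $h^{k+1}=(I-gx^k(x^k)^{\top})h^k+\xi^kx^k$, we have $h^m=Uh^0+\sum_k\xi^kp^k$. Here $p^k$ is $x^k$ multiplied by the factors of $U$ with indices above $k$. The relation $I-(I-gxx^{\top})^2=g(2-g)xx^{\top}$ telescopes to
\[
g(2-g)\sum_{k<m}p^k(p^k)^{\top}=I-UU^{\top}.
\]
Note that $(1+\rho)g(2-g)=g+\rho$. For a prescribed value $h^m=h$, the minimum of the braces in Eq.~\eqref{eq:obj} is therefore $(h+Ua/\mu)^{\top}V^{-1}(h+Ua/\mu)$, where
\[
V=\frac{UU^{\top}}{\lambda+\rho}+\frac{I-UU^{\top}}{g+\rho}.
\]
Because $\|U\|\le1$, the eigenvalues of $V^{-1}-\rho I$ lie between $\lambda$ and $g$. Maximizing over $h$ gives the exact formula
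\begin{equation}
\Delta_m=\frac I\mu-\frac{U^{\top}V^{-1}U}{\mu^2}+\Big(I-\frac{V^{-1}U}{\mu}\Big)^{\!\top}(V^{-1}-\rho I)^{-1}\Big(I-\frac{V^{-1}U}{\mu}\Big).
\end{equation}
At $U=0$, the right side is $\tau I$. On the set $\|U\|\le1$, every factor and every inverse in it has an operator norm bounded in terms of $\lambda$ and $\beta$. It is thus Lipschitz in $U$ for the Frobenius norm, with a constant independent of $N$.
\end{proof}

\subsection{Differential equations of the optimal student}

The order parameters are two symmetric $2\times2$ matrices. The matrix $\Gamma$ describes the covariance of $(a,h)$, and $Q$ is a field conjugate to it. For $Q\succeq0$, define $v=(Q_{12}-1,\,Q_{22})^{\top}$ and
\begin{align}
M(Q)&=\diag(1,1/\beta)-\frac{vv^{\top}}{1+Q_{22}},\label{eq:M}\\
H(Q,\Gamma)&=\log(1+Q_{22})+\log\det\big(I+\Gamma M(Q)\big).\label{eq:H}
\end{align}
Gradients are taken with respect to the trace inner product, so that $\partial_\Gamma H=M(I+\Gamma M)^{-1}$. With $\Lambda=\diag(\sigma_A^2,\lambda)$, we consider on $0\le s\le t$ the problem
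\begin{equation}
\frac{dQ}{ds}=-\partial_\Gamma H,\quad \frac{d\Gamma}{ds}=\partial_QH,\quad
\Gamma(0)=(\Lambda+Q(0))^{-1},\quad Q(t)=0.\label{eq:bvp}
\end{equation}
A solution is called \emph{admissible} if, for some $K>0$, it stays in the set
\[
D_K=\{(Q,\Gamma):\ Q\succeq0,\ \ 0\preceq\Gamma\preceq(Q+I/K)^{-1}\}.
\]
Since $H$ does not depend on $Q_{11}$, the entry $\Gamma_{11}$ is constant along a solution.

\begin{theorem}\label{th:curve}
For every $t>0$, Eq.~\eqref{eq:bvp} has exactly one admissible solution. For Gaussian inputs, and also for independent inputs uniform on the unit sphere,
\[
e_{N,\lfloor tN\rfloor}\longrightarrow e_*(t):=\sigma_A^2\,\Gamma_{11}
\]
in probability and in mean. Thus the minimum of $\epsilon_{Jg}$ over all students tends to $\frac12(e_*(t)+\sigma_A^2+\sigma_J^2)$.
\end{theorem}

\begin{proof}
\emph{Step 1: bounds on $H$.} The quadratic form of $Q+M(Q)$ at $(\alpha,u)$ equals
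\[
\min_Y\big\{(Y-\alpha)^2+u^2/\beta+(\alpha,u+Y)\,Q\,(\alpha,u+Y)^{\top}\big\}\ge0.
\]
Hence $-Q\preceq M\preceq\diag(1,1/\beta)$. On $D_K$ we have $\Gamma^{1/2}(Q+I/K)\Gamma^{1/2}\preceq I$, and so
\[
I+\Gamma^{1/2}M\Gamma^{1/2}\succeq I-\Gamma^{1/2}Q\Gamma^{1/2}\succeq(1+K\|Q\|)^{-1}I.
\]
Thus $H$ is smooth in a neighborhood of $D_K$. Its derivatives are bounded on each compact set $D_K\cap\{\|Q\|\le R\}$.

If in addition $\Gamma\succ0$, then for $w\in\mathbb R^2$,
\[
w^{\top}(\partial_\Gamma H)w=\min_d\big\{d^{\top}\Gamma^{-1}d+(w+d)^{\top}M(w+d)\big\}.
\]
The choice $d=0$ gives an upper bound. By $\Gamma^{-1}\succeq Q+I/K$ and $M\succeq-Q$, the braces are at least $\|d\|^2/K-2d^{\top}Qw-w^{\top}Qw$. Therefore
\begin{equation}
-Q-KQ^2\preceq\partial_\Gamma H\preceq\diag(1,1/\beta).\label{eq:cone}
\end{equation}

\emph{Step 2: an exact recursion.} Let $C_m$ be the posterior covariance of $\psi^m=(a,h^m)\in\mathbb R^{2N}$. It is positive definite and depends only on $x^0,\ldots,x^{m-1}$. For $Q\succeq0$, define the free energy
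\[
\Phi_m(Q)=-\frac2N\log\E\exp\Big(-\frac1{2\beta}\sum_{k<m}(h^k\cdot x^k)^2-\frac12(\psi^m)^{\top}(Q\otimes I)\psi^m\Big),
\]
where the expectation is over $a$, $h^0$ and the $\nu^k$, with the inputs fixed. The first term of the exponent is the log-likelihood of $o^0=\cdots=o^{m-1}=0$, up to a constant. Under the measure weighted by the whole exponential, $\psi^m$ is therefore centered Gaussian with covariance
\[
G_m(Q)=(C_m^{-1}+Q\otimes I)^{-1}.
\]
The gradient $\Gamma_m(Q)=\nabla\Phi_m(Q)$ is the $2\times2$ matrix formed by the traces of the four blocks of $G_m(Q)$, divided by $N$. In particular,
\[
\Gamma_0(Q)=(\Lambda+Q)^{-1},\qquad e_{N,m}=\sigma_A^2\,\Gamma_m(0)_{11}.
\]

Write $x=x^m$, $n=\|x\|^2$, $\alpha=a\cdot x$ and $u=h^m\cdot x$. Let $M_n$ and $H_n$ be given by Eqs.~\eqref{eq:M} and \eqref{eq:H}, with $1+Q_{22}$ replaced by $1+nQ_{22}$. In passing from $m$ to $m+1$, the weight is multiplied by
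\[
\exp\Big(-\frac{u^2}{2\beta}-Y(Q_{12}\alpha+Q_{22}u)-\frac12nQ_{22}Y^2\Big),\qquad Y\sim\mathcal N(\alpha,1).
\]
The mean of this factor over $Y$ is $(1+nQ_{22})^{-1/2}\exp(-\frac12(\alpha,u)M_n(\alpha,u)^{\top})$. Under the weighted measure, $(\alpha,u)$ has the covariance $\hat\Gamma_m(Q)=(I_2\otimes x)^{\top}G_m(Q)(I_2\otimes x)$. A second Gaussian integration gives
\begin{equation}
N\big(\Phi_{m+1}(Q)-\Phi_m(Q)\big)=H_n\big(Q,\hat\Gamma_m(Q)\big).\label{eq:rec}
\end{equation}

\emph{Step 3: self-averaging.} Put $m_N=\lfloor tN\rfloor$ and fix $R>0$. The matrix $C_m$ is bounded by the prior covariance of $\psi^m$, and $h^m=h^0+W_ma+\sum_{k<m}\nu^kx^k$. So $\|C_m\|$ is bounded in terms of $\|W_m\|\le\|W_{m_N}\|$. Hence there is a constant $K$, independent of $R$, such that $\|C_m\|\le K$ for all $m\le m_N$ with probability tending to one.

When $\|C_m\|\le K$, we have $G_m(Q)\preceq(Q+I/K)^{-1}\otimes I$. It follows that $(Q,\Gamma_m(Q))\in D_K$. The first two derivatives of $G_m$ in $Q$ are then bounded in operator norm by constants depending only on $K$.

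Let a prime denote the derivative in $Q$. Each entry of $\hat\Gamma_m(Q)$ or $\hat\Gamma_m'(Q)$ has the form $x^{\top}Ex$, where $E$ is independent of $x$. The corresponding entry of $\Gamma_m(Q)$ or $\Gamma_m'(Q)$ is $\tr E/N$. For Gaussian $x$, $\|E\|\le L$ and $0<\varepsilon\le L$, the Hanson--Wright inequality \cite{RV} states that
\[
\Pr\big(|x^{\top}Ex-\tr E/N|>\varepsilon\big)\le2\exp(-c_0N\varepsilon^2/L^2),
\]
with an absolute constant $c_0>0$. We apply it conditionally on the earlier inputs, on the event $\|C_m\|\le K$, with $\varepsilon=N^{-1/4}$. We also apply it with $E=I$, which controls $n$ and covers spherical inputs by normalization. We then take a union bound over $m<m_N$ and over a $1/N$-net of $\{0\preceq Q\preceq RI\}$, and extend from the net by the derivative bounds.

Thus, on an event whose probability tends to one, $n-1$, $\hat\Gamma_m-\Gamma_m$ and $\hat\Gamma_m'-\Gamma_m'$ are $O(N^{-1/4})$, uniformly in $m$ and $Q$. We work on this event from now on. The map $\Gamma_m'$ is the Hessian of $\Phi_m$, so it is self-adjoint. Differentiating Eq.~\eqref{eq:rec} in $Q$ therefore gives
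\[
N\big(\Gamma_{m+1}(Q)-\Gamma_m(Q)\big)=\partial_QH+\Gamma_m'(Q)[\partial_\Gamma H]+O(N^{-1/4}),
\]
where the derivatives of $H$ are evaluated at $(Q,\Gamma_m(Q))$.

Now take any sequence with $0\preceq Q_m\preceq RI$ and $Q_{m+1}=Q_m-S_m/N$, where $S_m=O(1)$. Put $\bar\Gamma_m=\Gamma_m(Q_m)$. We apply the last equation at $Q_{m+1}$ and expand around $Q_m$, which gives
\begin{equation}
\begin{split}
N(\bar\Gamma_{m+1}-\bar\Gamma_m)={}&\partial_QH(Q_m,\bar\Gamma_m)\\
&+\Gamma_m'(Q_m)\big[\partial_\Gamma H(Q_m,\bar\Gamma_m)-S_m\big]+O(N^{-1/4}).
\end{split}\label{eq:path}
\end{equation}
The estimates are uniform in $Q$, so the sequence $Q_m$ may depend on all the inputs.

\emph{Step 4: existence.} Let $R=t\max\{1,1/\beta\}$. For each large $N$, fix inputs in the event of Step 3. We define a sequence backward in time by
\[
Q_{m_N}=0,\qquad Q_m=Q_{m+1}+S_m/N,\qquad S_m=\partial_\Gamma H\big(Q_{m+1},\Gamma_m(Q_{m+1})\big).
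\]
For $N\ge1+KR$, Eq.~\eqref{eq:cone} and induction give $0\preceq Q_m\preceq\frac{m_N-m}{tN}RI$. The square bracket in Eq.~\eqref{eq:path} is $O(1/N)$. Hence $(Q_m,\bar\Gamma_m)$ satisfies the Euler scheme of Eq.~\eqref{eq:bvp} with an error $o(1/N)$ per step. It also satisfies both boundary conditions and stays in a compact subset of $D_K$. The linear interpolations are uniformly Lipschitz in $s=m/N$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly, and its limit is an admissible solution.

\emph{Step 5: convergence and uniqueness.} Let $(Q(s),\Gamma(s))$ be any admissible solution. Enlarge $K$ and $R$ so that it lies in $D_K\cap\{\|Q\|\le R\}$. Take $Q_m=Q(m/N)$, so that $S_m=\partial_\Gamma H(Q_m,\Gamma(m/N))+O(1/N)$. The difference $\delta_m=\bar\Gamma_m-\Gamma(m/N)$ satisfies $\delta_0=0$.

For fixed $Q$, the section of $D_K$ is convex, and the gradients of $H$ are Lipschitz on it. Since $\Gamma_m'$ is bounded, Eq.~\eqref{eq:path} gives
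\[
\|\delta_{m+1}\|\le\big(1+O(1/N)\big)\|\delta_m\|+O(N^{-5/4}).
\]
Thus $\delta_{m_N}=O(N^{-1/4})$. Since $Q_{m_N}=O(1/N)$, we conclude that $\Gamma_{m_N}(0)\to\Gamma(t)$ in probability.

This proves that $e_{N,m_N}$ converges in probability, and it converges in mean because it is bounded. It also proves that all admissible solutions have the same terminal value $(0,\Gamma(t))$. The vector field is smooth, so they coincide.
\end{proof}

\subsection{Analytical solutions at late times}

Theorems~\ref{th:info} and \ref{th:curve} together give the optimal curve in closed form, up to an exponentially small term.

\begin{theorem}\label{th:delay}
Let $\tau$ be given by Eq.~\eqref{eq:tau}. As $t\to\infty$,
\begin{equation}
e_*(t)=\sigma_A^2\,\varphi_t(\sigma_A^2-\tau)+O\big(e^{-g(2-g)t/2}\big).\label{eq:late}
\end{equation}
Consequently,
\begin{equation}
e_*(t)=\frac{\sigma_A^2}{t-\tau-1+\sigma_A^2}+O(t^{-3})=e_{\rm dir}(t-\tau)+O(t^{-3}).\label{eq:delay}
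\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:curve}, we may use spherical inputs. Take $t>1$ with $(\sqrt t-1)^2>\bar\tau+1$. By Theorem~\ref{th:info}(a), with probability tending to one, both $\sigma_A^2I+W_m-\Delta_m$ and $\sigma_A^2I+W_m-\tau I$ are at least $I$. The resolvent identity and Theorem~\ref{th:info}(b) then give
\[
\Big|\frac{e_{N,m}}{\sigma_A^2}-\frac1N\tr\big(W_m+(\sigma_A^2-\tau)I\big)^{-1}\Big|
\le\frac{\|\Delta_m-\tau I\|_F}{\sqrt N}\le\frac{c\|U_m\|_F}{\sqrt N}.
\]
The left side converges in probability to $|e_*(t)/\sigma_A^2-\varphi_t(\sigma_A^2-\tau)|$.

For the right side, $\|U_{k+1}\|_F^2=\|U_k\|_F^2-g(2-g)\|U_k^{\top}x^k\|^2$. Hence
\[
\E\|U_m\|_F^2/N=\big(1-g(2-g)/N\big)^m\to e^{-g(2-g)t}.
\]
By Markov's inequality, the right side is at most $2c\,e^{-g(2-g)t/2}$ with probability at least $1/2$ for large $N$. This proves Eq.~\eqref{eq:late}. Equation~\eqref{eq:delay} follows from $\varphi_t(r)=(t-1+r)^{-1}+O(t^{-3})$ for fixed $r$.
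\end{proof}

The optimal student stores $O(N^2)$ numbers and uses the parameters of both teachers. Neither is needed for the leading term.

\begin{theorem}\label{th:grad}
Let $0<\eta_B<2$, and let the gradient student use the learning rate $\eta_J=1/(1+m/N)$ at step $m$. Then its error in the thermodynamic limit satisfies
\[
e_J(t)=\frac{\sigma_A^2+\sigma_J^2}{t}+O\Big(\frac{\log t}{t^2}\Big).
\]
If $n_J^m$ is left out of Eq.~\eqref{eq:J}, this formula holds without $\sigma_J^2$, and $e_J(t)/e_*(t)\to1$.
\end{theorem}

\begin{proof}
Let $q=\E[(B-A)\cdot(J-A)]/N$. For fixed vectors $w$ and $w'$, we have $\E[\|x\|^2(w\cdot x)(w'\cdot x)]=(1+2/N)\,w\cdot w'/N$. Equations~\eqref{eq:B} and \eqref{eq:J} therefore give a closed linear recursion for $(e_B,q,e_J)$. Up to the factors $1+2/N$, it is the Euler scheme with step $1/N$ of
\begin{align*}
\dot e_B&=-2\eta_Be_B+\eta_B^2(e_B+\sigma_A^2+\sigma_B^2),\\
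\dot q&=-\eta_Bq+\gamma(e_B-q)-\eta_B\gamma(e_B-q+\sigma_B^2),\\
\dot e_J&=2\gamma(q-e_J)+\gamma^2(e_B-2q+e_J+\sigma_B^2+\sigma_J^2),
\end{align*}
where $\gamma=1/(1+t)$ and the initial value is $(2,1,2)$. So the recursion converges to the solution of these equations, which are equivalent to those of \cite{MO} with a time-dependent learning rate. The first one gives
\begin{equation}
e_B(t)=b+(2-b)e^{-\eta_B(2-\eta_B)t},\qquad b=\frac{\eta_B(\sigma_A^2+\sigma_B^2)}{2-\eta_B}.\label{eq:eB}
\end{equation}

Put $q_*=(1-\eta_B)b/\eta_B-\sigma_B^2$ and $d_1=q-q_*\gamma$. Using $\dot\gamma=-\gamma^2$, we obtain
\[
\dot d_1=-[\eta_B+(1-\eta_B)\gamma]\,d_1+O(\gamma^2).
\]
The square bracket is at least $\min\{\eta_B,1\}$, so $d_1=O(\gamma^2)$. The noise of the moving teacher now cancels, because
\[
2q_*+b+\sigma_B^2=\sigma_A^2 .
\]
Hence $d_2=e_J-(\sigma_A^2+\sigma_J^2)\gamma$ satisfies $\dot d_2=-(2\gamma-\gamma^2)d_2+O(\gamma^3)$. The integrating factor is of order $(1+t)^2$, which gives $d_2=O(t^{-2}\log t)$. Leaving out $n_J^m$ amounts to setting $\sigma_J=0$ in the differential equations. The last claim then follows from Theorem~\ref{th:delay}.
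\end{proof}

\section{Results and discussion}

We first return to the question of \cite{MO}. By Eq.~\eqref{eq:eg} and Theorem~\ref{th:curve}, in the thermodynamic limit some student has a smaller generalization error than the moving teacher at time $t$ if and only if
\begin{equation}
e_*(t)+\sigma_J^2<e_B(t)+\sigma_B^2.\label{eq:crit}
\end{equation}
Suppose that $\sigma_J=\sigma_B$ and $\eta_B<2$. Then Eq.~\eqref{eq:crit} holds for small $t$, because $e_*\le1$ and $e_B(0)=2$. It also holds for large $t$, because $e_*\to0$ and $e_B\to b>0$.

The criterion can fail in between. Choosing $h^0=0$ and $Y^k=a\cdot x^k$ in Eq.~\eqref{eq:F} gives $F_m\preceq\beta^{-1}\sum_{k<m}W_kx^k(x^k)^{\top}W_k$. Since $\E\tr W_k^2/N=s+s^2+O(1/N)$ at $s=k/N$, Jensen's inequality yields
\[
e_*(t)\ge\Big[1+\frac{\eta_B^2}{\sigma_B^2}\Big(\frac{t^2}{2}+\frac{t^3}{3}\Big)\Big]^{-1}.
\]
For $\eta_B=0.1$, $\sigma_A^2=0.2$ and $\sigma_B^2=5$, this gives $e_*(10)>0.56$, whereas $e_B(10)<0.54$. At that time no student can match the moving teacher. The order of the optimal student and the moving teacher thus reverses at least twice.

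Next, we compare the student with a direct student. The conditions used in \cite{MO} are $\eta_B=1$, $\sigma_A^2=0.2$ and $\sigma_B^2=0.3$, for which $\tau\approx2.53$. The moving teacher stays at $e_B=0.5$, while the optimal student has the error $e_*\sim0.2/t$ and trails the optimal direct student by about $2.53N$ examples. Theorem~\ref{th:info}(a) gives a version of this statement without any limit. Suppose that the student is also given $\lceil\bar\tau\rceil$ outputs of the true teacher along each coordinate axis. Then it has at least the information of a direct student at all times, for any inputs in the unit ball.

The student also does better than the time average of the moving teacher's weights, which is the usual remedy for a constant learning rate \cite{PJ}. For $\eta_B<2$ and $s'\ge s$, Eq.~\eqref{eq:B} shows that the overlap of $B-A$ at the times $s$ and $s'$ is $e_B(s)e^{-\eta_B(s'-s)}$. The average over $[0,t]$ therefore has an error asymptotic to
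\[
\frac{2b}{\eta_Bt}=\frac{2(\sigma_A^2+\sigma_B^2)}{(2-\eta_B)\,t}.
\]
Under the conditions above, this is five times $e_*(t)$.

The reason for the gain is visible in the sum of Eq.~\eqref{eq:B},
\[
\sum_{k<m}z^kx^k=\sum_{k<m}y^kx^k-\frac{B^m-B^0}{\eta_B}.
\]
The first sum on the right is the sufficient statistic of a direct student. The moving teacher corrects the noise that it has emitted, so its outputs reproduce this statistic up to a boundary term. This mechanism, and hence our results, require that the student see the same output that the moving teacher uses in its update.

Finally, the divergence of the moving teacher for $\eta_B>2$ has no counterpart in the optimal curve. In Eq.~\eqref{eq:F}, both $\lambda$ and $1/\beta$ increase with $\eta_B$. Hence $e_*(t)$ is nonincreasing in $\eta_B$ at every $t$, and $\tau\to1$ as $\eta_B\to\infty$. A moving teacher that diverges is at least as informative as a stable one, provided that the student can record its growing outputs exactly.

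\section{Conclusion}

We have determined the optimal generalization error of a student in the linear moving-teacher model, at all times in the thermodynamic limit. The result decides exactly when a student can surpass the moving teacher. At late times, the optimal student follows the optimal student of the true teacher with a constant delay, which has been obtained in closed form. The loss of information has a sharp bound in every dimension $N\ge2$, and a gradient student with a decreasing learning rate can attain the optimal leading term.

\end{document}
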